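# A Short Proof of the AMISE Formula for Histogram Smoothing by a Cubic Spline Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The histospline replaces a histogram by a smooth curve with the same bin areas. For sample size $n$ and bin width $h$, Saito and Sagae (2021) gave its asymptotic mean integrated squared error (AMISE) as

$$\frac{5\sqrt3+3}{10}\,\frac1{nh}+\frac{R(f''')}{30240}\,h^6,\qquad R(f''')=\int f'''(x)^2\,dx .$$

We prove this formula with one explicit spline, which removes a corner from a piecewise quadratic curve without changing any bin area. The bias then follows from Rolle's theorem and the variance from one geometric series. No inverse matrix, covariance calculation or Fourier transform is needed.

We work on a bounded interval and assume that $f''$ is absolutely continuous and $R(f''')<\infty$. The value or the slope of the estimator is prescribed at each end. The formula holds on the whole interval when $f$ satisfies these end conditions, and its bias term fails otherwise. On closed interior intervals the corresponding formula holds in either case. For $f\in C^3$ we also obtain the mean squared error at interior points and, where $f>0$ and under the usual bin-width conditions, asymptotic normality.

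**Keywords:** histogram, histospline, density estimation, mean integrated squared error

## 1. Background and Purpose

Boneva, Kendall and Stefanov (1971) (BKS) introduced the histospline, and Schoenberg (1973a) developed its formulation. Lii and Rosenblatt (1975) (L&R) differentiated a cubic spline interpolant of the empirical distribution function, and obtained the local bias, variance and asymptotic normality. Wahba (1975) treated estimated end values, and Lii (1978) examined the effect of end conditions on a global measure of error. Minnotte (1998) obtained AMISE rates for area-matching splines of general order using B-splines.

Saito and Sagae (2021) (S&S) identified the BKS and L&R estimators and gave the constants above. Their proof writes the knot values as weighted sums of bin counts. It then expands these sums by Taylor's theorem and evaluates three variances and three covariances.

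On an infinite grid the constants can also be reached by Fourier methods such as those of Blu and Unser (1999). That route needs B-spline transforms, Poisson summation and an error theorem, and a finite interval needs a further argument.

Our purpose is to give an elementary proof that includes the remainders and the ends. Several ingredients are classical:

- The function $\varphi$ below is a decaying eigenspline in the sense of Schoenberg (1973b), and $L$ is the deltaspline of BKS.
- The cubic shape of the bias, and the dependence of the variance on position within a bin, go back to L&R.
- Comparing a spline with a local interpolant is a standard device (see Hall, 1968).
- So is writing a linear estimator as an average of independent terms. Tenkorang, Ohene-Obeng and Su (2025) do this for another spline-smoothed histogram.

The simplification has two sources. The single function $\varphi$ handles the bias, the variance and the ends. Also, symmetry determines the variance function up to two coefficients, both given by the same geometric series.

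Sections 2 and 3 describe the two models. Section 4 states and proves the results, and Section 5 concludes.

## 2. The Boneva, Kendall and Stefanov Model

### 2.1. The estimator

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$. Any bounded interval reduces to this one by a change of location and scale. Put $h=1/N$ and $x_k=kh$. The bins are $B_k=[x_k,x_{k+1}]$ for $0\le k<N$, with counts $\nu_k$ and probabilities $p_k$.

A *spline* will mean a $C^1$ function that is a polynomial of degree at most two on each bin. The histospline $\hat f$ is the spline with mean $\nu_k/(nh)$ on each $B_k$, subject to the following end conditions.

> At each of the points $0$ and $1$, either the value or the slope equals a prescribed constant, independent of $n$ and $h$.

This includes zero end values, the natural conditions (zero slopes), and the true end values of $f$. Data-dependent rules are treated in Corollary 3.

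According to which quantity is prescribed, let $D_0s$ be $s(0)$ or $hs'(0)$, and let $D_1s$ be $s(1)$ or $hs'(1)$. Write $|Ds|=|D_0s|+|D_1s|$. The letter $C$ denotes absolute constants.

### 2.2. Removing a corner

Put $\lambda=\sqrt3-2$ and $\rho=|\lambda|<1$. Define $\varphi$ on $[0,\infty)$ by

$$\varphi(t)=1-2\sqrt3\,t+3(\sqrt3-1)t^2\quad(0\le t\le1),\qquad \varphi(t+1)=\lambda\varphi(t).\tag{2.1}$$

The quadratic satisfies

$$\varphi(1)=\lambda\varphi(0),\qquad \varphi'(1)=4\sqrt3-6=\lambda\varphi'(0),\qquad \int_0^1\varphi=0 .$$

Hence $\varphi$ is $C^1$, has mean zero between consecutive integers, and satisfies $|\varphi(t)|+|\varphi'(t)|\le C\rho^t$.

The function $\varphi(|t|)$ has one corner, at $0$, where its slope jumps by $-4\sqrt3$. Suppose that a continuous piecewise quadratic has slope jump $J$ at $x_j$. Adding

$$\frac{hJ}{4\sqrt3}\,\varphi\Big(\frac{|x-x_j|}{h}\Big)\tag{2.2}$$

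removes that corner, creates no other, and preserves all bin means.

The same function controls the ends. Put

$$e(x)=\rho^{x/h}+\rho^{(1-x)/h}.$$

Then $\int_0^1(e+e^2)\le Ch$. On a fixed closed subinterval of $(0,1)$, $e$ is exponentially small in $1/h$.

**Lemma.** *If every bin mean of a spline $z$ is zero, then $|z(x)|\le C\,e(x)\,|Dz|$. Moreover, there is exactly one spline with given bin means and given $D_0,D_1$.*

*Proof.* A quadratic on a bin is uniquely specified by its mean together with its value and slope at the left end. Proceeding from bin to bin, we see that the splines with given means form an affine space of dimension two.

The splines $\varphi(x/h)$ and $\varphi((1-x)/h)$ have zero means. They are independent, since their end values are $(1,\lambda^N)$ and $(\lambda^N,1)$. Thus

$$z(x)=c_0\varphi(x/h)+c_1\varphi((1-x)/h).$$

Now $D_0z$ is either $c_0+\lambda^Nc_1$ or $-2\sqrt3(c_0-\lambda^Nc_1)$. So $|c_0|\le|D_0z|+\rho|c_1|$, and likewise $|c_1|\le|D_1z|+\rho|c_0|$. Adding gives $(1-\rho)(|c_0|+|c_1|)\le|Dz|$, which proves the bound.

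In particular $(D_0,D_1)$ is injective on each of these affine planes, and so maps it onto $\mathbb R^2$. ∎

## 3. The Lii and Rosenblatt Model

In this model the estimator is $S'$, where $S$ is a $C^2$ piecewise cubic that agrees with the empirical distribution function at the knots. Then $S'$ is a spline in our sense, and

$$\int_{B_k}S'=S(x_{k+1})-S(x_k)=\nu_k/n .$$

By the Lemma, $S'=\hat f$ whenever the same end conditions are imposed. The results below therefore apply to both models.

## 4. Asymptotic Properties of the Histospline

### 4.1. Theorem and corollaries

For an interval $I$, define the integrated variance and the integrated squared bias by

$$\mathrm{IV}_I=\int_I\operatorname{Var}\hat f(x)\,dx,\qquad \mathrm{ISB}_I=\int_I\{E\hat f(x)-f(x)\}^2dx .$$

Their sum is $E\int_I(\hat f-f)^2$.

**Theorem (AMISE).** *Suppose that $f''$ is absolutely continuous on $[0,1]$ and $R(f''')<\infty$. Let $n\to\infty$ and $h\to0$, and fix a closed interval $I\subset[0,1]$.*

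*(i) We have*

$$\mathrm{IV}_I=\frac{5\sqrt3+3}{10}\,\frac1{nh}\int_If+O\Big(\frac1n\Big).$$

*(ii) If $f$ satisfies the end conditions, or if $I\subset(0,1)$, then*

$$\mathrm{ISB}_I=\frac{h^6}{30240}\int_I(f''')^2+o(h^6).$$

*In particular, if $f$ satisfies the end conditions,*

$$E\int_0^1(\hat f-f)^2=\frac{5\sqrt3+3}{10}\,\frac1{nh}+\frac{R(f''')}{30240}\,h^6+o\Big(\frac1{nh}+h^6\Big).\tag{4.1}$$

The end assumption in (ii) cannot be dropped. If $f$ violates an end condition, then $\mathrm{ISB}_{[0,1]}$ is at least of order $h^3$ (Note 1).

Let $\beta$ and $v$ be the functions of period one given on $[0,1]$ by

$$\beta(t)=\frac{t(1-t)(1-2t)}{12},\qquad v(t)=\frac{\sqrt3}2+9t^2(1-t)^2 .$$

**Corollary 1 (MSE and its upper bound).** *Let $f\in C^3[0,1]$, fix $x\in(0,1)$, and let $n\to\infty$, $h\to0$. Up to terms $o(1/(nh)+h^6)$,*

$$E\{\hat f(x)-f(x)\}^2=\frac{f(x)v(x/h)}{nh}+h^6f'''(x)^2\beta(x/h)^2\le\frac{8\sqrt3+9}{16}\,\frac{f(x)}{nh}+\frac{f'''(x)^2}{15552}\,h^6 .$$

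**Corollary 2 (asymptotic normality).** *If in addition $f(x)>0$, $nh\to\infty$ and $nh^7=O(1)$, then*

$$\sqrt{\frac{nh}{f(x)v(x/h)}}\;\big\{\hat f(x)-f(x)+h^3f'''(x)\beta(x/h)\big\}\xrightarrow{d}N(0,1).$$

**Corollary 3 (other end rules).** *Let $f$, $n$, $h$ be as in the Theorem. Let $f^*$ be any random spline with bin means $\nu_k/(nh)$, and put $\Delta=|f^*(0)-f(0)|+|f^*(1)-f(1)|$. If $hE\Delta^2=o(1/(nh)+h^6)$, then (4.1) holds for $f^*$.*

### 4.2. Theorem: proof of the AMISE formula

The two constants are the averages of $\beta^2$ and $v$. With $w=t(1-t)$ we have $\int_0^1w^2=1/30$, $\int_0^1w^3=1/140$ and $\beta^2=w^2(1-4w)/144$. Hence

$$\int_0^1\beta^2=\frac1{30240},\qquad\int_0^1v=\frac{\sqrt3}2+\frac9{30}=\frac{5\sqrt3+3}{10}.\tag{4.2}$$

Let $\omega_G$ denote the modulus of continuity of a continuous function $G$. For continuous $\psi$ of period one,

$$\int_IG(x)\psi(x/h)\,dx=\int_IG\cdot\int_0^1\psi+O\big(h+\omega_G(h)\big).\tag{4.3}$$

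Indeed, $G$ is constant to within $\omega_G(h)$ on each bin, and $I$ contains at most two incomplete bins.

**Bias.** The idea is to fit each bin separately and then remove the corners, which turn out to be negligible.

Fix a continuous function $g$ on $[0,1]$, which will approximate $f'''$, and put

$$\eta_k=\omega_g(h)+\frac1h\int_{B_k}|f'''-g|,\qquad \eta_j^*=\sum_k\rho^{|j-k|}\eta_k .$$

(If $f\in C^3$, take $g=f'''$. All these numbers then tend to zero uniformly.)

On each bin let $q$ be the quadratic with the same end values and the same mean as $f$. For any $\xi\in B_k$, consider on $B_k$ the function

$$u(x)=f(x)-q(x)-h^3g(\xi)\beta(x/h).$$

It vanishes at both ends and has mean zero, so it has a third zero. By Rolle's theorem, $u'$ and $u''$ each vanish somewhere in $B_k$. Since $u'''=f'''-g(\xi)$ almost everywhere, successive integration from these zeros gives

$$|u''|\le h\eta_k,\qquad|u'|\le h^2\eta_k,\qquad|u|\le h^3\eta_k .\tag{4.4}$$

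Use $\xi=x_j$ on both sides of an interior knot $x_j$. Because $f'$ is continuous and $\beta'(0)=\beta'(1)$, the slope jump $J_j$ of $q$ satisfies $|J_j|\le h^2(\eta_{j-1}+\eta_j)$.

Remove all these corners by (2.2). The result is a spline $s$ with the bin means of $f$, and

$$|s-q|+h|s'-q'|\le Ch^3\eta_j^*\quad\text{on }B_j .\tag{4.5}$$

The spline $E\hat f$ has the same bin means as $s$ and satisfies the end conditions. Put $\kappa=|D(E\hat f-f)|$. This number is bounded, and it is zero if $f$ satisfies the end conditions. By (4.4) and (4.5),

$$|D(E\hat f-s)|\le\kappa+Ch^3\big(\max|g|+\max_k\eta_k\big).$$

Apply the Lemma to $E\hat f-s$, and combine it with (4.5) and with (4.4) for $\xi=x$. For $x\in B_j$ we obtain

$$\big|E\hat f(x)-f(x)+h^3g(x)\beta(x/h)\big|\le Ch^3\eta_j^*+Ce(x)\Big\{\kappa+h^3\big(\max|g|+\max_k\eta_k\big)\Big\}.\tag{4.6}$$

It remains to take norms. Write $\|\cdot\|$ and $\|\cdot\|_I$ for the norms of $L^2[0,1]$ and $L^2(I)$. The Cauchy–Schwarz and triangle inequalities give

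$$H:=\Big(h\sum_k\eta_k^2\Big)^{1/2}\le\omega_g(h)+\|f'''-g\| .$$

The sequence $\eta^*$ is a sum of shifts of $\eta$ with summable weights, so $(h\sum_j\eta_j^{*2})^{1/2}\le CH$. Also $\|e\|\max_k\eta_k\le CH$, since $\|e\|\le C\sqrt h$. Therefore

$$\big\|h^{-3}(E\hat f-f)+g\,\beta(\cdot/h)\big\|_I\le C\Big\{\|f'''-g\|+\omega_g(h)+\sqrt h\max|g|+\kappa h^{-3}\|e\|_I\Big\}.$$

Under either hypothesis of (ii), the last three terms tend to zero. By (4.2) and (4.3), $\|g\,\beta(\cdot/h)\|_I^2\to\|g\|_I^2/30240$. Letting first $h\to0$ and then $g\to f'''$ in $L^2$ proves (ii).

**Variance.** We first smooth a single bar on the integer grid. The function equal to $6t(1-t)$ on $[0,1]$ and zero elsewhere has area one, and its slope jumps by $6$ at both $0$ and $1$. Removing these corners gives

$$L(t)=6t(1-t)\mathbf 1_{[0,1]}(t)+\frac{\sqrt3}2\big\{\varphi(|t|)+\varphi(|t-1|)\big\}.$$

Thus $L(1-t)=L(t)$ and $|L(t)|+|L'(t)|\le C\rho^{|t|}$. By (2.1),

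$$L(-t)=L(1+t)=a\varphi(t)\quad(t\ge0),\qquad a=\frac{3-\sqrt3}2 .$$

We claim that

$$\sum_{k\in\mathbb Z}L(t-k)^2=v(t).\tag{4.7}$$

The sum is $C^1$, even and of period one, so its derivative vanishes at $0$ and $1$. On $[0,1]$ it is a polynomial of degree at most four with equal end values. It must therefore equal $v_0+v_1t^2(1-t)^2$. Setting $t=0$ gives

$$v_0=2a^2\sum_{k\ge0}\lambda^{2k}=\frac{6-3\sqrt3}{4\sqrt3-6}=\frac{\sqrt3}2 .$$

The number $v_1$ is the sum of the squared leading coefficients of the pieces of $L$. The central piece has leading coefficient $-3(\sqrt3-1)$. The others have $3(\sqrt3-1)a\lambda^k$, twice for each $k\ge0$. Hence

$$v_1=9(\sqrt3-1)^2(1+v_0)=9,$$

which proves (4.7).

Now let $K_k$ be the spline on $[0,1]$ with mean one on $B_k$, mean zero on the other bins, and $|DK_k|=0$. The Lemma, applied to $K_k(x)-L(x/h-k)$, gives

$$|K_k(x)-L(x/h-k)|\le Ce(x)e(x_k).\tag{4.8}$$

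Since $\sum_ke(x_k)\le C$, it follows that $\sum_k|K_k(x)|\le C$.

Let $k(i)$ be the index of the bin containing $X_i$. By uniqueness,

$$\hat f=z+\frac1{nh}\sum_{i=1}^nK_{k(i)},\tag{4.9}$$

where $z$ is the nonrandom spline with zero means that satisfies the end conditions. The summands are independent and identically distributed, so

$$nh\operatorname{Var}\hat f(x)=\sum_{k=0}^{N-1}\frac{p_k}hK_k(x)^2-\frac1h\Big(\sum_{k=0}^{N-1}p_kK_k(x)\Big)^2 .$$

The second term is $O(h)$, because $p_k=O(h)$. In the first term we make three replacements.

1. Replace $K_k(x)$ by $L(x/h-k)$. By (4.8) the total error is $O(e(x))$.
2. Replace $p_k/h$ by $f(x)$. As $f$ is Lipschitz, they differ by $O(h(1+|x/h-k|))$. By the decay of $L$ the total error is $O(h)$.
3. Extend the sum to all integers $k$. By the same decay the error is $O(e(x))$.

Then (4.7) gives, uniformly on $[0,1]$,

$$nh\operatorname{Var}\hat f(x)=f(x)v(x/h)+O\big(h+e(x)\big).\tag{4.10}$$

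Integrating with (4.2) and (4.3) proves (i). Adding (i) and (ii) gives (4.1). ∎

### 4.3. Corollary 1: proof of the MSE bound

At a fixed interior point, $e(x)$ is exponentially small. Taking $g=f'''$ in (4.6) gives

$$E\hat f(x)-f(x)=-h^3f'''(x)\beta(x/h)+o(h^3).\tag{4.11}$$

Together with (4.10), this proves the expansion.

For the bound, note that $0\le w\le1/4$. Hence $v\le\sqrt3/2+9/16$. Also $\beta^2=w^2(1-4w)/144$ is largest at $w=1/6$, where it equals $1/15552$. ∎

### 4.4. Corollary 2: proof of asymptotic normality

By (4.9), $\sqrt{nh}\{\hat f(x)-E\hat f(x)\}$ is a sum of independent centred variables, each bounded by $C/\sqrt{nh}\to0$. By (4.10) its variance is $f(x)v(x/h)+o(1)$, which stays away from zero. Lindeberg's condition therefore holds, and the standardized sum converges to $N(0,1)$. The remainder in (4.11) contributes $o(\sqrt{nh^7})=o(1)$. ∎

### 4.5. Corollary 3: proof for other end rules

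Let $\hat f$ have the end values $f(0)$ and $f(1)$, so that (4.1) holds for it. The Lemma gives $|f^*-\hat f|\le Ce\Delta$. Hence

$$E\|f^*-\hat f\|^2\le ChE\Delta^2=o\big(1/(nh)+h^6\big).$$

The triangle inequality for the norm $(E\|\cdot\|^2)^{1/2}$ transfers (4.1) to $f^*$. ∎

## 5. Conclusion and Discussion

We have derived the AMISE formula of S&S from the corner correction (2.2). It holds when $f''$ is absolutely continuous, $R(f''')<\infty$, and $f$ satisfies the end conditions. The last requirement is not needed on interior intervals.

The proof also explains the constants. The number $1/30240$ is the mean square of $\beta$, the error left when a cubic is fitted on a single bin. Since $\beta$ has equal slopes at its two ends, neighbouring fits already join smoothly to leading order. The number $(5\sqrt3+3)/10$ is the variance factor $\sqrt3/2$ at the knots plus an average excess of $3/10$ between them.

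Equal bin widths are used both in the recursion for $\varphi$ and in the cancellation of slopes. Unequal bins and splines of higher degree are not treated here.

## Notes

1) *Necessity of the end assumption.* Suppose that $f$ violates an end condition, say at $0$. Let $T$ be the quadratic Taylor polynomial of $f$ at $0$, so that $f-T=o(h^2)$ on $B_0$. For the quadratic $P(t)=(E\hat f-T)(ht)$ on $[0,1]$, either $P(0)$ or $P'(0)/h$ is a fixed nonzero number. All norms on the space of quadratics are equivalent, so $\|P\|\ge ch$ for some $c>0$. Hence, for small $h$,

$$\mathrm{ISB}_{[0,1]}\ge h\{ch-o(h^2)\}^2\ge c^2h^3/2 .$$

2) *The variance in the normal limit.* S&S state their normal limit with variance factor $(5\sqrt3+3)/10$. This is the average of $v$ over a bin. By (4.10), the factor at an individual point is $v(x/h)$, as in Corollary 2. At $x=1/2$, for example, it is $\sqrt3/2$ for even $N$ and $(8\sqrt3+9)/16$ for odd $N$.
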